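# Sharp Delay-Mismatch Bounds for Memory Resilient Control of LTI/LPV Systems with Rate-Limited Delay Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** State feedback with memory is considered when the system delay $h$ satisfies $\dot h\le\mu<1$ and the controller only receives an arbitrarily noisy estimate of it, accurate to within $\delta$. The question is how much is lost compared with constant delays. A causal rate limiter on the estimate is shown to preserve the error bound and never to increase a worst-case cost. With this limiter, a first-order high-pass weight bounds the delay mismatch up to the factor $(1-\mu)^{-1/2}$, for delays of all sizes, if and only if it bounds the mismatch between constant delays. For single-input LTI loops that cancel the delayed term, the resulting stability test differs from the exact constant-delay test by a gain factor of at most $1.22(1-\mu)^{-1/2}$. The constant 1.22 disappears for a class containing all first-order loops, and the dependence on $\mu$ is unavoidable over general loops. Sufficient LMI conditions for the control of uncertain LPV systems are derived.

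## 1. Introduction

A state feedback for a time-delay system can use a delayed state only if some value of the delay is supplied to it. Controllers whose constant delay differs from that of the system were studied in [8, 16]. Briat, Sename and Lafay [2] introduced $\delta$-memory resilient controllers, for which both delays vary and differ by at most $\delta$; see also [1]. Their setting has a notable asymmetry: the system delay obeys a rate bound, while the implemented delay obeys none. This raises the question addressed here. What should the controller do with its delay estimate, and how close can it then come to the resilience it would have if both delays were constant?

For constant delays, the mismatch is an LTI operator and is covered tightly by frequency weights [17, 12]. For time-varying delays, the standard bounds compare one varying delay with a *fixed* one. The gain from $\dot x$ to the mismatch is then $\delta$ if the error has one sign [9] or its rate is at most one [6, 5]. For unrestricted errors, Shustin and Fridman [14] proved the bound $\sqrt7\,\delta/2$, which is the one used in [2].

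Frequency-dependent constraints were given by Kao and Rantzer [10] and by Pfifer and Seiler [13], and constraints of this kind have been applied to LPV synthesis [18]. The weight of [10], as quoted in [13, eq. (27)], must exceed $\min\{h_M|\omega|,1+(1-\mu)^{-1/2}\}$, where $h_M$ bounds the delay. It therefore stays above the constant-delay bound on $0<\omega<\pi/h_M$, even as $\mu\to0$. The looseness of such descriptions also motivates the recent work [15]. None of these bounds concerns two varying delays.

The main contribution is an exact result for this case. After a causal rate limitation of the estimate, *every* weight $cs/(1+\tau s)$ that covers constant delays also covers time-varying ones, at the sole price of a factor $(1-\mu)^{-1/2}$, and conversely. Such weights can touch the constant-delay bound at any chosen frequency in $(0,\pi/\delta)$. For first-order cancellation loops, the guaranteed resilience radius consequently tends to the exact constant-delay radius as $\mu\to0$, however noisy the estimate is.

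The factor $(1-\mu)^{-1/2}$ is also shown to be necessary for closed-loop stability over general LTI loops. In particular, the $\mu$-independent bound stated in [2, Proposition 4.1] fails when $\mu>3/7$ and $h_M$ is large.

Throughout, $\|\cdot\|$ is the $\mathcal L_2$ norm and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm. We write $|v|_S^2=v^TSv$, $[M]_S=M^TSM$, $M^{\mathcal S}=M+M^T$ and $x_h(t)=x(t-h(t))$.

Section 2 states the problem. Section 3 establishes the mismatch inequality, and Section 4 applies it to stability and synthesis. Examples are given in Section 5.

## 2. Definitions and Objectives

The systems are those of [2]:

$$
\begin{aligned}
\dot x&=Ax+A_hx_h+Bu+Ew,\\
z&=Cx+C_hx_h+Du+Fw,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$ and a continuous initial function on $[-h_M,0]$. Here $A=\sum_i\lambda_iA_i(\rho)$, and similarly for the other matrices, where $\lambda$ is an unknown constant point of the unit simplex. The vertex matrices are continuous in the measured parameter $\rho$. This parameter stays in a compact set $U_\rho$, and $\dot\rho$ stays in the convex hull of a finite set $U_\nu$.

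Let $0\le\mu<1$ and $\delta>0$. The system delay belongs to

$$
\mathscr H=\{h:\mathbb R_+\to[0,h_M]:\ h(t)-h(s)\le\mu(t-s)\ \text{for } t\ge s\},
$$

so downward jumps are allowed. Its estimate $d$ belongs to the set $\mathscr D_\delta(h)$ of measurable functions $\mathbb R_+\to[0,h_M]$ satisfying $|d(t)-h(t)|\le\delta$ for all $t$. The controller of [2] is

$$
u=K_0(\rho)x+K_h(\rho)x_d.\tag{2}
$$

**Definition 2.1.** The *rate-limited estimate* is

$$
\hat d(t)=\inf_{0\le s\le t}\{d(s)+\mu(t-s)\}.\tag{3}
$$

This min-plus convolution is the constant-rate shaper of network calculus [11]. It is causal and requires $\mu$ but not $\delta$. Its sampled form is $\hat d_{k+1}=\min\{d_{k+1},\hat d_k+\mu\Delta t\}$.

**Definition 2.2.** The *constant-delay envelope* is

$$
e_\delta(\omega)=\max_{|\eta|\le\delta}|1-e^{-j\omega\eta}|=2\sin\frac{\min\{\delta|\omega|,\pi\}}2 .
$$

A weight $W(s)=cs/(1+\tau s)$ with $c,\tau>0$ is *covering* if $|W(j\omega)|\ge e_\delta(\omega)$ for all $\omega$.

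**Problem 2.1.** Determine which first-order weights bound $x_h-x_{\hat d}$ for all $h\in\mathscr H$ and $d\in\mathscr D_\delta(h)$. Compare the resulting resilience with that for constant delays, and design controllers for (1) accordingly.

## 3. A Sharp Frequency-Dependent Bound on the Delay Mismatch

### 3.1. Rate limitation is lossless

**Proposition 3.1.** If $h\in\mathscr H$ and $d\in\mathscr D_\delta(h)$, then $\hat d\in\mathscr H\cap\mathscr D_\delta(h)$. If $d\in\mathscr H$, then $\hat d=d$. Consequently, for any cost $\mathcal J(h,d)$ of any given controller,

$$
\sup_{h,\;d\in\mathscr D_\delta(h)}\mathcal J(h,\hat d)
=\sup_{h,\;d\in\mathscr H\cap\mathscr D_\delta(h)}\mathcal J(h,d)
\le\sup_{h,\;d\in\mathscr D_\delta(h)}\mathcal J(h,d).
$$

*Proof.* The function $\hat d(t)-\mu t$ is the running infimum of $d(t)-\mu t$. It is therefore nonincreasing, and it equals $d(t)-\mu t$ when $d\in\mathscr H$. Clearly $0\le\hat d\le d\le h+\delta$. For $s\le t$,

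$$
d(s)+\mu(t-s)\ge h(s)+\mu(t-s)-\delta\ge h(t)-\delta,
$$

so $\hat d\ge h-\delta$. Thus $d\mapsto\hat d$ maps $\mathscr D_\delta(h)$ onto $\mathscr H\cap\mathscr D_\delta(h)$. $\square$

### 3.2. A preliminary inequality

The next lemma is the adjoint form of the main result. When $a(t)=t$ and $b(t)=t+1$, it can be obtained by Fourier analysis. The point is that it remains true, with no loss, when the intervals $[a(t),b(t))$ change length and jump forward.

**Lemma 3.1.** Let $I$ be a compact interval and $a,b:I\to\mathbb R$. Assume that $a(t)-t$ and $b(t)-t$ are nondecreasing and that $0\le b-a\le1$. For real $f\in\mathcal L_2(I)$, set

$$
g(r)=\int_{\{t:\,a(t)\le r<b(t)\}}f(t)\,dt .
$$

Then $g$ is absolutely continuous with compact support, $g'\in\mathcal L_2$, and for every continuous $x$,

$$
\int_If\,(x\circ b-x\circ a)=-\int_{\mathbb R}xg'.\tag{4}
$$

Moreover, if $g\neq0$, then

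$$
\|g'\|\le e_1(\omega)\,\|f\|,\qquad\text{where }\omega=\|g'\|/\|g\|.\tag{5}
$$

*Proof.* **Step 1: identities.** The preimage of an interval under $a$ or $b$ is an interval of no greater length. Hence, for Borel $\Phi\ge0$,

$$
\int_I\Phi\circ a\le\int_{\mathbb R}\Phi,\qquad\int_I\Phi\circ b\le\int_{\mathbb R}\Phi.\tag{6}
$$

By duality, the images of $f\,dt$ under $a$ and $b$ have densities $\alpha$ and $\beta$ of norm at most $\|f\|$. Let $\mathsf A,\mathsf B$ be their primitives vanishing at $-\infty$. Then $g=\mathsf A-\mathsf B$ and $g'=\alpha-\beta$, which proves (4). With $\sigma=(\alpha+\beta)/2$, the parallelogram law gives

$$
\|\sigma\|^2\le\|f\|^2-\tfrac14\|g'\|^2.\tag{7}
$$

This proves (5) for $\omega\ge\pi$. From now on, let $\theta=\omega/2\in(0,\pi/2)$.

Since $a$ and $b$ are strictly increasing, $\mathsf A(a(t))=\mathsf B(b(t))$. It follows that

$$
\int_{a(t)}^{b(t)}\sigma=\tfrac12\big[\mathsf A(b(t))-\mathsf B(a(t))\big]=\tfrac12\big[g(a(t))+g(b(t))\big].\tag{8}
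$$

Put $\mathcal G(t)=\int_{a(t)}^{b(t)}g$ and $\Gamma=\theta/\sin\theta$. Fubini's theorem gives $\|g\|^2=\int_If\mathcal G$, and so

$$
2\|g\|^2\le\Gamma^2\|\mathcal G\|^2+\Gamma^{-2}\|f\|^2.\tag{9}
$$

**Step 2: comparison with two unit intervals.** For $|y|\le\frac12$, define

$$
k(y)=\frac{\tan\theta y}{2\tan(\theta/2)},\qquad
m(y)=\frac1{k'(y)}=\frac{\cos^2\theta y}{\Gamma\cos^2(\theta/2)},\qquad
\Lambda(y)=\frac{\int_{-1/2}^ym}{\int_{-1/2}^{1/2}m},
$$

$$
U(y,r)=\sigma(r)+(\Gamma-k'(y))\,g(r)-k(y)\,g'(r).
$$

Note that $k(\pm\frac12)=\pm\frac12$. Fix $t$ and write $a,b$ for $a(t),b(t)$. We claim that

$$
\Gamma|\mathcal G(t)|\le\int_{-1/2}^{1/2}\Big[(1-\Lambda(y))\,|U(y,a+\tfrac12+y)|+\Lambda(y)\,|U(y,b-\tfrac12+y)|\Big]dy.\tag{10}
$$

This is trivial if $b=a$. If $b-a=1$, the two values of $U$ coincide, and their integral is $\Gamma\mathcal G(t)$ by (8).

Otherwise let $\varepsilon=1-(b-a)\in(0,1)$. For $y\in[-\frac12,\frac12-\varepsilon]$, put

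$$
m_\varepsilon(y)=\frac{\varepsilon}{k(y+\varepsilon)-k(y)},\qquad
Z=\frac\varepsilon\Gamma+\int_{-1/2}^{1/2-\varepsilon}m_\varepsilon,
$$

$$
p_+(y)=\frac1Z\int_{-1/2}^ym_\varepsilon,\qquad
p_-(y)=\frac1Z\int_y^{1/2-\varepsilon}m_\varepsilon .
$$

The sum $p=p_-+p_+=1-\varepsilon/(\Gamma Z)$ is constant. The function $\bar k(y)=p_-k(y)+p_+k(y+\varepsilon)$ has endpoint values $-p/2$ and $p/2$, and

$$
\bar k'(y)=p_-k'(y)+p_+k'(y+\varepsilon)+\varepsilon/Z .
$$

With $r=a+\frac12+y=b-\frac12+(y+\varepsilon)$, this gives

$$
p_-U(y,r)+p_+U(y+\varepsilon,r)=p\,\sigma(r)+\Gamma g(r)-\frac{d}{dy}\big(\bar k(y)g(r)\big).
$$

By (8), the integral of the right-hand side is $\Gamma\mathcal G(t)$. Therefore (10) follows from

$$
p_+(y)\le\Lambda(y+\varepsilon),\qquad p_-(y)\le1-\Lambda(y).\tag{11}
$$

Since $p_-(y)=p_+(-y-\varepsilon)$ and $\Lambda(-y)=1-\Lambda(y)$, only the first inequality needs proof.

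The number $m_\varepsilon(\eta)$ is the harmonic mean of $m$ on $[\eta,\eta+\varepsilon]$. It is at most the arithmetic mean, so

$$
\int_{-1/2}^ym_\varepsilon\le\int_{-1/2}^{y+\varepsilon}m.\tag{12}
$$

It is also a value of $m$ on that interval, so $m(\eta+\varepsilon)-m_\varepsilon(\eta)\le\int_\eta^{\eta+\varepsilon}\max\{m',0\}$. The integral of this bound over $\eta$ is at most

$$
\varepsilon\big(m(0)-m(-\tfrac12)\big)=\frac\varepsilon\Gamma\tan^2\frac\theta2\le\frac\varepsilon\Gamma .
$$

Hence

$$
\frac\varepsilon\Gamma+\int_y^{1/2-\varepsilon}m_\varepsilon\ge\int_{y+\varepsilon}^{1/2}m.\tag{13}
$$

Now $p_+(y)=N/(N+D)$, where $N$ and $D$ are the left-hand sides of (12) and (13). The same ratio formed from the right-hand sides is $\Lambda(y+\varepsilon)$. This proves (11), and hence (10).

**Step 3: summation.** Apply the Cauchy–Schwarz inequality to (10), using $\int_{-1/2}^{1/2}1/m=1$. Then integrate over $t$ and use (6) for each $y$. The weights $1-\Lambda$ and $\Lambda$ add up to one, so

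$$
\Gamma^2\|\mathcal G\|^2\le\int_{\mathbb R}\int_{-1/2}^{1/2}m(y)U(y,r)^2\,dy\,dr.\tag{14}
$$

Direct integration gives

$$
m_0:=\int m=\frac{\Gamma+1}{\Gamma^2(1+\cos\theta)},\qquad
m_2:=\int mk^2=\frac{\Gamma-1}{4\Gamma^2(1-\cos\theta)} .
$$

Since $k$ is odd and $mk'=1$, the inner integral in (14) equals

$$
\begin{aligned}
&m_0(\sigma+\Gamma g)^2-2(\sigma+\Gamma g)g+g^2+m_2g'^2\\
&\quad=\frac{\sigma^2}{\Gamma^2\cos\theta}+\big(2-\Gamma(1+\cos\theta)\big)g^2+m_2g'^2
-\frac{(1-\Gamma\cos\theta)\,(\sigma-g\,\Gamma\cos\theta)^2}{\Gamma^2\cos\theta\,(1+\cos\theta)} .
\end{aligned}
$$

The last term can be dropped because $\Gamma\cos\theta=\theta\cot\theta\le1$. Insert the result and (7) into (9), and multiply by $\Gamma^2\cos\theta/(1+\cos\theta)$. This yields

$$
\Gamma^3\cos\theta\,\|g\|^2+\frac{1-\Gamma\cos\theta}{4\sin^2\theta}\,\|g'\|^2\le\|f\|^2 .
$$

As $\|g'\|=2\theta\|g\|$, the left-hand side equals $\|g'\|^2/(4\sin^2\theta)$. This is (5). $\square$

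### 3.3. Main result

**Theorem 3.1.** Let $\delta,c,\tau>0$ and $0\le\mu<1$. The following statements are equivalent.

1. The weight $W(s)=cs/(1+\tau s)$ is covering.
2. For all $h_M,T>0$, $h\in\mathscr H$, $d\in\mathscr D_\delta(h)$, $S\succ0$ and $\xi\in C^1([-h_M,T],\mathbb R^n)$, the signal $x=\xi+\tau\dot\xi$ satisfies

$$
(1-\mu)\int_0^T|x_h-x_{\hat d}|_S^2\,dt\le c^2\int_{-h_M}^T|\dot\xi|_S^2\,dt.\tag{15}
$$

Since $c\dot\xi=Wx$, for zero initial data (15) gives $\sqrt{1-\mu}\,\|x_h-x_{\hat d}\|\le\|Wx\|$.

*Proof.* $1\Rightarrow2$. By considering the components of $S^{1/2}x$ and changing the time unit, we may take $n=1$, $S=1$ and $\delta=1$. On $I=[0,(1-\mu)T]$, define

$$
a((1-\mu)t)=t-\max\{h(t),\hat d(t)\},\qquad b((1-\mu)t)=t-\min\{h(t),\hat d(t)\}.
$$

The set $\mathscr H$ is closed under maxima and minima. By Proposition 3.1, Lemma 3.1 therefore applies.

Choose $f=x\circ b-x\circ a$, so that $\|f\|^2$ is the left-hand side of (15). The function $g$ vanishes outside $(-h_M,T)$. By (4) and integration by parts,

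$$
\|f\|^2=\int_{-h_M}^T\dot\xi\,(g-\tau g').
$$

If $g=0$ there is nothing more to prove. Otherwise, (5) and $\int gg'=0$ give

$$
\|g-\tau g'\|^2=\frac{1+\tau^2\omega^2}{\omega^2}\|g'\|^2\le\frac{c^2e_1(\omega)^2}{|W(j\omega)|^2}\|f\|^2\le c^2\|f\|^2 .
$$

The Cauchy–Schwarz inequality now yields (15).

$2\Rightarrow1$. Let $0\le\eta\le\delta$, and let $\xi$ be smooth with compact support in $(0,\infty)$. Take $T$ large, $h_M=\mu T+\delta$, $h(t)=\mu\min\{t,T\}$ and $d=h+\eta$. Then $\hat d=d$, and (15) becomes $\|x-x(\cdot-\eta)\|\le c\|\dot\xi\|$. Choose $\xi(t)=\chi(t/N)\cos\omega t$, with a fixed bump function $\chi$, and let $N\to\infty$. This gives $|1-e^{-j\omega\eta}|\le|W(j\omega)|$. $\square$

**Remark 3.1 (The covering weights).** Put $v=(\omega\delta/2)^2$. Then $e_\delta^2=4v/\Theta(v)$ and $|W|^2=4v/l(v)$, where

$$
\Theta(v)=\begin{cases}v/\sin^2\sqrt v,&v\le\pi^2/4,\\ v,&v\ge\pi^2/4,\end{cases}
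\qquad l(v)=\frac{\delta^2+4\tau^2v}{c^2}.
$$

The first branch $1+v/3+v^2/15+\cdots$ has positive Taylor coefficients and has slope one at $\pi^2/4$. Hence $\Theta$ is convex. Covering weights correspond to its affine minorants with positive coefficients. The tangent at $v=\theta^2<\pi^2/4$ is

$$
l_\theta(v)=\frac{\theta^3\cos\theta}{\sin^3\theta}+\frac{1-\theta\cot\theta}{\sin^2\theta}\,v,\tag{16}
$$

and its weight touches $e_\delta$ at $\omega=2\theta/\delta$. The tangent at zero gives the classical constant-delay weight [17]

$$
W_0(s)=\frac{\delta s}{1+\delta s/\sqrt{12}}.
$$

In particular, for zero initial data,

$$
\|x_h-x_{\hat d}\|\le\frac{\delta}{\sqrt{1-\mu}}\,\|\dot x\|.\tag{17}
$$

**Remark 3.2 (No use of the estimate improves (17)).** The estimate $d=\delta+\min\{\mu t,h_M-2\delta\}$ is compatible with both delays $h_\pm=d\pm\delta$. Let $x$ rise with slope one on $[0,N]$ and be constant elsewhere, so that $\|\dot x\|^2=N$. For large $h_M$, the signals $x_{h_+}$ and $x_{h_-}$ differ by $2\delta$ during a time $(N-2\delta)/(1-\mu)$. Any reconstruction from $x$ and $d$, even a nonlinear or noncausal one, is thus at distance at least $\delta\sqrt{(N-2\delta)/(1-\mu)}$ from one of them. No constant smaller than that of (17) is achievable for all $h_M$.

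**Remark 3.3 (Arbitrary weights cannot be allowed).** The weight $\min\{\delta|\omega|,2\}$ dominates $e_\delta$, but the analogue of Theorem 3.1 fails for it.

Take $\delta=2$, $a(t)=t+\lfloor t/2\rfloor$ and $b(t)=a(t+1)$. On any bounded interval, and up to translation, these functions come from delays in $\mathscr H$ when $h_M$ is large. Let $\varsigma$ be 3-periodic and equal to $1,-1,0$ on $[0,1),[1,2),[2,3)$. For a bump function $\chi$ with $\|\chi'\|=1$, let $x=x_1+x_2$, where

$$
x_1(r)=\chi'(r/N)\varsigma(r),\qquad x_2(r)=\tfrac N4\chi(r/N).
$$

Then

$$
\frac1N\|x\circ b-x\circ a\|^2\to\frac13\Big[\big(\tfrac74\big)^2+\big(\tfrac52\big)^2\Big]=\frac{149}{48}.
$$

The squared weighted norm of $x$ is at most

$$
4\|x_1\|^2+4\|\dot x_2\|^2+8\|x_1\|\|\ddot x_2\|=\tfrac{140}{48}N+o(N).
$$

Both quantities are continuous on $\mathcal L_2$, so $x$ may be smoothed.

## 4. Resilient Stabilization by State-Feedback

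### 4.1. Resilience of delay cancellation

Consider a single-input LTI system (1) with $w=0$ and $A_h=BH$ for a row vector $H$. Let $A_0=A+BK_0$ be Hurwitz. The control $u=K_0x-Hx_{\hat d}$ gives

$$
\dot x=A_0x+B(y_h-y_{\hat d}),\qquad y=Hx.\tag{18}
$$

Call this loop *$\delta$-resilient* if it is asymptotically stable for all $h_M$, $h\in\mathscr H$ and $d\in\mathscr D_\delta(h)$. Set

$$
G(s)=H(sI-A_0)^{-1}B,\qquad\kappa=\max_\omega|G(j\omega)|\,e_\delta(\omega).
$$

**Theorem 4.1.** Let $\delta>0$ and $0\le\mu<1$.

1. The loop (18) is asymptotically stable for all constant delays with $|h-d|\le\delta$ if and only if $\kappa<1$. This condition is thus necessary for $\delta$-resilience.
2. The loop is $\delta$-resilient if $\|WG\|_\infty<\sqrt{1-\mu}$ for some covering weight $W$. Such a weight exists if $1.22\,\kappa<\sqrt{1-\mu}$.
3. If $\omega^2|G(j\omega)|^2$ is a concave function of $\omega^2$, then $\kappa<\sqrt{1-\mu}$ suffices. This applies to every first-order $G$, and to every $G=\pm\sum_ib_i/(s+a_i)$ with $a_i,b_i>0$.

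*Proof.* 1. Sufficiency follows from the small-gain theorem. If $\kappa\ge1$, there are $\omega>0$ and $\eta\in[0,\delta]$ with $|G(j\omega)(1-e^{-j\omega\eta})|=1$. Choose a constant $h\ge0$ such that $G(j\omega)(1-e^{-j\omega\eta})e^{-j\omega h}=1$. With $d=h+\eta$, the loop has a nonzero periodic solution.

2. Let $\upsilon=y_h-y_{\hat d}$, and let $\xi$ solve $\tau\dot\xi+\xi=y$ with $\xi(-h_M)=0$. For $t\ge0$, the signal $c\dot\xi$ is the sum of $WG\upsilon$ and an exponentially decaying free response. By (15),

$$
\big(\sqrt{1-\mu}-\|WG\|_\infty\big)\|\upsilon\|_{\mathcal L_2(0,T)}\le M\max_{[-h_M,0]}|x|,
$$

with $M$ independent of $T$ and of the initial function. Since $A_0$ is Hurwitz, asymptotic stability follows.

At $\theta=1.285$, both coefficients in (16) exceed $0.675$. Also $\Theta(v)\le1+v$, because $\theta\cot\theta\le1$. Hence $l(v)=0.675(1+v)$ defines a covering weight with $|W|\le e_\delta/\sqrt{0.675}\le1.22\,e_\delta$.

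3. Assume $\kappa>0$. The function $\Phi(v)=4v|G(j\omega)|^2/\kappa^2$ is concave, nonnegative, and bounded above by the convex function $\Theta$. Some affine $l$ therefore satisfies $\Phi\le l\le\Theta$, and its coefficients are nonnegative. For small $\epsilon>0$, the function $(1-\epsilon)l(v)+\epsilon(1+v/3)$ defines a covering weight with $\|WG\|_\infty\le\kappa/\sqrt{1-\epsilon}$. Statement 2 applies.

Finally, for $G=\sum_ib_i/(s+a_i)$, partial fractions give

$$
\omega^2|G(j\omega)|^2=\sum_i2a_ib_iG(a_i)\frac{\omega^2}{\omega^2+a_i^2},
$$

which is concave in $\omega^2$. $\square$

For the loops of statement 3, any radius tolerated with constant delays is thus tolerated with arbitrarily noisy estimates, provided $\mu<1-\kappa^2$. For $\mu=0$ the criterion is necessary and sufficient.

Sharpness of an operator bound does not by itself produce an unstable LTI loop. The next result supplies one.

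**Theorem 4.2.** Let $0<\mu<1$, $\delta>0$ and $\kappa_0>\sqrt{1-\mu}$. There exist a loop (18) with $\kappa\le\delta\|sG\|_\infty\le\kappa_0$, a bound $h_M$, and smooth periodic $h,d\in\mathscr H$ with $|h-d|\le\delta$, such that the loop has an exponentially growing solution.

*Proof.* See Appendix A. $\square$

**Remark 4.1.** In Theorem 4.2 one has $\hat d=d$, so the result also applies to the controller (2). If $\mu>3/7$, we may take $\kappa_0<2/\sqrt7$. The small-gain test $\frac{\sqrt7}2\delta\|sG\|_\infty<1$ then accepts an unstable loop. The bound of [14] is proved for a constant nominal delay, and it does not extend unchanged to a varying one as stated in [2, Proposition 4.1]. The substitution $r=t-h(t)$ gives the valid version

$$
\|x_h-x_d\|\le\frac{\sqrt7\,\delta}{2\sqrt{1-\mu}}\,\|\dot x\|.\tag{19}
$$

### 4.2. Gain-scheduled synthesis

For the general system (1), fix a covering weight $cs/(1+\tau s)$ and consider

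$$
u=K_0(\rho)x+K_\xi(\rho)\xi+K_h(\rho)x_{\hat d},\qquad\tau\dot\xi=x-\xi.\tag{20}
$$

The design below combines (15) with the descriptor slack variable of [4] and the change of variables used in [2]. Let $J_1,\dots,J_6$ select the blocks of a vector consisting of five $n$-vectors followed by $w$. Put

$$
J_0=(J_2-J_3)/\tau,\qquad J=\operatorname{col}(J_2,J_3),\qquad J'=\operatorname{col}(J_1,J_0).
$$

**Theorem 4.3.** Fix $h_M>0$ and $\epsilon>0$. Suppose that there exist $C^1$ functions $P_i(\rho)\succ0$ of size $2n$, constant matrices $S_i,Q_{ki},R_{ki}\succ0$ for $k=4,5$, a matrix $X$, continuous functions $Y_0,Y_\xi,Y_h$ of $\rho$, and $\gamma>0$ such that

$$
\begin{bmatrix}\Psi_i&\mathcal C_i^T\\ \mathcal C_i&-\gamma I\end{bmatrix}\prec0\tag{21}
$$

for all $i$ and all $(\rho,\nu)\in U_\rho\times U_\nu$, where

$$
\begin{aligned}
\Psi_i&=\big(J^TP_iJ'+(\epsilon J_1+J_2)^T\mathcal A_i\big)^{\mathcal S}+J^T\Big(\frac{\partial P_i}{\partial\rho}\nu\Big)J+\Sigma_i-\gamma J_6^TJ_6,\\
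\Sigma_i&=c^2[J_0]_{S_i}-(1-\mu)[J_4-J_5]_{S_i}\\
&\quad+\sum_{k=4,5}\Big([J_2]_{Q_{ki}}-(1-\mu)[J_k]_{Q_{ki}}+h_M^2[J_1]_{R_{ki}}-[J_2-J_k]_{R_{ki}}\Big),\\
\mathcal A_i&=\begin{bmatrix}-X&A_iX+B_iY_0&B_iY_\xi&A_{hi}X&B_iY_h&E_i\end{bmatrix},\\
\mathcal C_i&=\begin{bmatrix}0&C_iX+D_iY_0&D_iY_\xi&C_{hi}X&D_iY_h&F_i\end{bmatrix}.
\end{aligned}
$$

Then (20), with $K_0=Y_0X^{-1}$, $K_\xi=Y_\xi X^{-1}$ and $K_h=Y_hX^{-1}$, asymptotically stabilizes (1) for all admissible $\lambda,\rho,h,d$. For zero initial data and nonzero $w\in\mathcal L_2$, it ensures $\|z\|<\gamma\|w\|$.

*Proof.* The first diagonal block of (21) implies $X^{\mathcal S}\succ0$, so $X$ is invertible. Dropping the index $i$ will denote the convex combination with weights $\lambda_i$. Put

$$
\zeta=\operatorname{col}(X^{-1}\dot x,\ X^{-1}x,\ X^{-1}\xi,\ X^{-1}x_h,\ X^{-1}x_{\hat d},\ w),\qquad V=|J\zeta|_P^2 .
$$

Along solutions, $\mathcal A\zeta=0$ and $\mathcal C\zeta=z$. By a Schur complement and compactness, there is $\epsilon'>0$ such that

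$$
\dot V+\zeta^T\Sigma\zeta+\gamma^{-1}|z|^2-\gamma|w|^2\le-\epsilon'|\zeta|^2.\tag{22}
$$

Apply (15) to the $S$-terms, the rate bound on $h$ and $\hat d$ to the $Q$-terms, and Jensen's inequality to the $R$-terms. For some constant $M$, this gives

$$
\int_{t_0}^T\zeta^T\Sigma\zeta\ge-M\int_{t_0-h_M}^{t_0}\big(|x|^2+|\dot x|^2+|\xi|^2\big).
$$

For zero initial data, integrating (22) from $t_0=0$ proves the gain bound.

For $w=0$, take $t_0=h_M$. Gronwall's inequality bounds $x,\dot x,\xi$ on $[0,h_M]$ by a multiple of the initial data. Integrating (22) then bounds $\sup V$ and $\int|\zeta|^2$ by a multiple of their square. The loop is therefore stable. Since $(x,\xi)$ and its derivative belong to $\mathcal L_2$, the state tends to zero. $\square$

Setting $Y_\xi=0$ gives the controller (2) preceded by the limiter. The filter state $\xi$ then serves only in the analysis.

## 5. Examples

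### 5.1. Example 1: Resilience radius of a scalar loop

Consider $\dot x=-x+2x_h+u$ with $u=-2x_{\hat d}$, so that $G=2/(s+1)$. By Theorem 4.1, the loop is $\delta$-resilient whenever

$$
\delta<\min_\omega\ \frac2\omega\arcsin\frac{\sqrt{(1-\mu)(1+\omega^2)}}4 ,
$$

where the minimum is over the positive frequencies at which the arcsine is defined. Without the limiter, the small-gain test based on (19) certifies $\delta<\sqrt{(1-\mu)/7}$. The radii below are rounded down.

| $\mu$ | 0 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Raw estimate, bound (19) | 0.377 | 0.358 | 0.267 | 0.119 |
| Rate-limited estimate, Theorem 4.1 | 0.589 | 0.553 | 0.395 | 0.165 |

Constant delays already destroy asymptotic stability at $\delta=0.590$. The new radius is exact for $\mu=0$, and within 7% of the true radius for $\mu=0.1$.

### 5.2. Example 2: The limiter cannot be replaced by retuning the gains

Let $0<\epsilon\le1$, $a=(1+1/\epsilon)^2$, $\delta=1$ and $h_M=\pi/\epsilon$. Consider the polytopic system

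$$
\dot x_1=-ax_1+a(\vartheta x_2+w_1),\qquad\dot x_2=-\epsilon x_2+w_2,\qquad z=x_{1,h}-u,
$$

with unknown constant $\vartheta\in[-1,1]$.

Take first $u=x_{1,\hat d}$. The part of $x_1$ due to $w_1$ has norm at most $\|w_1\|$. The derivative of the part due to $w_2$ has norm at most $\|w_2\|$. The rate bound and (17) give $\sqrt{1-\mu}\,\|z\|\le2\|w_1\|+\|w_2\|$. The worst-case gain is thus at most $\sqrt{5/(1-\mu)}$, for every $\epsilon$.

Now let $u=k_1x_1+k_2x_2+k_3x_{1,d}+k_4x_{2,d}$ be any controller of the form (2), with worst-case gain $\gamma$. Two lower bounds hold.

- Take $w_1=0$ and $d=h$ constant. Half the difference of the transfer functions for $\vartheta=\pm1$ is
$$\frac{a\,((1-k_3)e^{-sh}-k_1)}{(s+a)(s+\epsilon)} .$$
Evaluating at $s=j\epsilon$, for $h=0$ and $h=\pi/\epsilon$, gives $\gamma\ge|1-k_3|/(2\epsilon)$.
- Take $w_2=0$ and $h\equiv1$. Compare $d\equiv1$ with the estimate equal to $t-t_0$ on $[t_0,t_0+2]$ and to 1 elsewhere. The two outputs differ in norm by at least $|k_3|(\sqrt2\,|x_1(t_0)|-\|x_1\|)$. The supremum of $|x_1(t_0)|/\|w_1\|$ over $t_0$ and $w_1$ is $\sqrt{a/2}$. Hence $2\gamma\ge|k_3|(\sqrt a-1)=|k_3|/\epsilon$.

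It follows that $\gamma\ge1/(4\epsilon)$ for all gains. The limiter can therefore improve on the best controller (2) by an arbitrarily large factor.

## 6. Conclusion

A delay estimate can be given the rate bound of the true delay causally and without loss of accuracy. Once this is done, the first-order high-pass weights valid for time-varying delays of arbitrary size are exactly the constant-delay weights multiplied by $(1-\mu)^{-1/2}$. For single-input cancellation loops, this yields a stability test within a gain factor $1.22(1-\mu)^{-1/2}$ of the exact constant-delay condition, and within $(1-\mu)^{-1/2}$ under a concavity assumption.

Two gaps remain. For a given loop and $\mu>0$, the radius is bracketed but not determined, since Theorem 4.2 uses specially constructed loops and long delays. The LPV conditions of Theorem 4.3 are only sufficient.

## Appendix A. Proof of Theorem 4.2

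The delays will repeatedly stretch a pulse, which increases its energy. Their mismatch then writes a sign code on the pulse, and a matched filter inside $G$ compresses it again, as in radar pulse compression. By a change of time unit, take $\delta=1$.

**An irrational loop.** Let $q=1/(1-\mu)$. Choose $\varrho\in(\sqrt{1-\mu},1)$ and $\epsilon>0$ with $\varrho+\epsilon\le\kappa_0$. For a large integer $N$, put $t_1=q^N/2$. Let $M$ be the largest power of two with $3M\le\mu t_1$, and let $L$ be an integer with $2L\ge t_1+1$.

The Rudin–Shapiro construction [7] provides signs $r_0,\dots,r_{M-1}\in\{\pm1\}$ such that $|\sum_ir_i\zeta^i|\le\sqrt{2M}$ for $|\zeta|\le1$. Hence

$$
\Pi(\zeta)=\varrho+\frac{\epsilon}{\sqrt{2M}}\sum_{i=0}^{M-1}r_i\zeta^{L+i}
$$

has modulus at most $\kappa_0$ on the unit disc. The loop with $G_\infty(s)=\Pi(e^{-2s})/s$ is

$$
\dot y(t)=\varrho\,\upsilon(t)+\frac\epsilon{\sqrt{2M}}\sum_ir_i\,\upsilon(t-2L-2i),\qquad
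\upsilon(t)=\int_{t-d(t)}^{t-h(t)}\dot y.\tag{A.1}
$$

Set $t_2=t_1+2M$, $t_3=t_2+2L-2$ and $T=t_3+2M+1$. Define $T$-periodic delays as follows.

| Interval | Delays |
|---|---|
| $[0,t_1)$ | $h=\mu t$ and $d=\mu t+1$ |
| $[t_1+2i,\ t_1+2i+2)$, $0\le i<M$ | $\{h,d\}=\{\mu t_1-i,\ \mu t_1-i-1\}$, with $d-h=r_{M-1-i}$ |
| $[t_2,T-1)$ | $h=d=2M$ |
| $[T-1,T)$ | $h=2M-1$ and $d=2M$ |

All jumps are downward, because $\mu t_1-M\ge2M$. Thus $h,d\in\mathscr H$ with $h_M=\mu t_1+1$, and $|h-d|\le1$.

Any solution $\upsilon$ on $\mathbb R$ is supported in the blocks $[-1,t_2)+T\mathbb Z$. The contribution of the block $[-1,t_2)$ to the sum in (A.1) is supported in $[2L-1,T-1)\subset[t_1,T-1)$. Hence $\dot y=\varrho\upsilon$ on $[-1,t_1)$, and the restriction of $\upsilon$ to $[-1,0)$ determines $\upsilon$ on $[0,T)$. Let $\mathcal M$ map this restriction to $\upsilon(\cdot+T)$ on $[-1,0)$.

On $[0,t_1)$, we have the Volterra equation

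$$
\upsilon(t)=\varrho\int_{t/q-1}^{t/q}\upsilon,
$$

which preserves nonnegativity. Suppose that $\upsilon\ge1$ on $[-1,0)$. Then $\upsilon\ge\varrho/2$ on $[-1,\frac12)$. By induction, $\upsilon\ge\varrho^{k+1}/2$ on $[-1,q^k/2)$ for $k\le N$.

During $[t_1,t_2)$, the integration intervals in (A.1) lie in $[t_1/q,\ t_1/q+3M]\subset[0,t_1]$. Therefore

$$
r_{M-1-i}\,\upsilon(t_1+2i+\eta)\ge\varrho^{N+2}/2,\qquad0\le\eta<2 .
$$

On $[t_3,t_3+2)$, we have $\upsilon=0$, and all $M$ terms of the sum in (A.1) are positive. On this interval,

$$
\dot y\ge\Lambda_N:=\tfrac12\epsilon\sqrt{M/2}\;\varrho^{N+2}.
$$

The last row of the table reads this interval, so $\upsilon\ge\Lambda_N$ on $[T-1,T)$. Since $M>\mu q^N/12$ and $\varrho^2q>1$, we can fix $N$ with $\Lambda_N>1$.

The same steps show that $\mathcal M$ is a positive operator on $C[-1,0]$. It is compact, because it maps bounded sets to bounded, uniformly Lipschitz sets. As $\mathcal M1\ge\Lambda_N$, its spectral radius exceeds one. It therefore has an eigenvalue $e^{s_0T}$ with $\operatorname{Re}s_0>0$. This gives a nonzero solution of (A.1) on $\mathbb R$ for which $e^{-s_0t}\upsilon(t)$ is $T$-periodic.

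**A rational loop with smooth delays.** For $n\ge1$, put

$$
G_n(s)=\frac{\Pi\big((1+2s/n)^{-n}\big)}{s+1/n}.
$$

Each $G_n$ is real rational, stable and strictly proper. On $\operatorname{Re}s>0$, we have $|sG_n|\le\kappa_0$ and $G_n\to G_\infty$. Mollify $h$ and $d$ with a common nonnegative kernel of width $1/n$. The resulting $h_n,d_n$ are smooth and periodic, belong to $\mathscr H$, differ by at most one, and converge almost everywhere to $h_\infty=h$ and $d_\infty=d$.

For $n\le\infty$ and $\operatorname{Re}s>0$, define $\mathcal K_n(s)$ on $\mathcal L_2(0,T)$ by

$$
\mathcal K_n(s)\,e^{j\omega_kt}=G_n(s+j\omega_k)\big(e^{-(s+j\omega_k)h_n(t)}-e^{-(s+j\omega_k)d_n(t)}\big)e^{j\omega_kt},
$$

where $\omega_k=2\pi k/T$ and $k\in\mathbb Z$. A signal $e^{st}\tilde\upsilon(t)$, with $\tilde\upsilon$ periodic, solves the $n$th loop exactly when $\mathcal K_n(s)\tilde\upsilon=\tilde\upsilon$.

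The squared Hilbert–Schmidt norm of $\mathcal K_n(s)$ is at most $\sum_k4\kappa_0^2/|s+j\omega_k|^2$. These operators are thus analytic in $s$ and locally uniformly bounded in that norm, and they tend to zero as $s\to+\infty$. By dominated convergence, $\mathcal K_n(s)\to\mathcal K_\infty(s)$ in the same norm.

The regularized determinant $\det_2(I-\mathcal K)$ is continuous in the Hilbert–Schmidt norm, bounded on bounded sets, and analytic along analytic families. It vanishes exactly when 1 is an eigenvalue of $\mathcal K$ [3, Chapter 9]. By Vitali's theorem, $\det_2(I-\mathcal K_n(s))$ therefore converges locally uniformly to $\det_2(I-\mathcal K_\infty(s))$. The limit vanishes at $s_0$ and tends to one at $+\infty$.

By Hurwitz's theorem, $\det_2(I-\mathcal K_n(s))$ has a zero $s$ with $\operatorname{Re}s>0$ for large $n$. Let $\upsilon$ be the corresponding solution, and let $(A_0,B,H)$ be a minimal realization of $G_n$. Then

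$$
x(t)=\int_{-\infty}^te^{A_0(t-r)}B\upsilon(r)\,dr
$$

is a nonzero solution of (18) with $x(t+T)=e^{sT}x(t)$. Its real or imaginary part grows exponentially along a sequence of times. $\square$
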